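# Sharp Limits on the Gain of Transmit Filtering for ISI Channels under Channel Shortening Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider scalar intersymbol interference channels with independent Gaussian symbols and a rate-optimized channel-shortening detector of memory $L$. We ask how much a linear time-invariant transmit filter can increase the achievable information rate, with the transmit power and the detector memory held fixed. We prove that the optimized rate is at most four times the unfiltered rate plus 4.6 nats, for every channel, signal-to-noise ratio, and $L$. An explicit family of finite impulse response channels, with growing memory and signal-to-noise ratio, meets this bound within an additive constant. The factor four is therefore exact. When $L$ is fixed and the rate grows, the exact factor is two and the exact additive term is $2(L-1)$ bits. The converse rests on a comparison between $L^1$ and $L^2$ prediction errors whose constants do not depend on the prediction order.

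## I. Introduction

When the receiver complexity is unconstrained, the value of spectral shaping on the Gaussian intersymbol interference (ISI) channel is well understood. Waterfilling achieves capacity [1]. A white input loses at most $1/e$ nats, or 0.53 bits, per complex symbol on any channel and at any signal-to-noise ratio (SNR) [2].

The optimal detector, however, runs on a trellis whose size is exponential in the channel memory [3]. Channel shortening [4] replaces it by a linear filter followed by a trellis of prescribed memory $L$. Rusek and Prlja [5] found the shortening detector with the largest achievable information rate (AIR) for Gaussian inputs, and Rusek and Edfors [6] interpreted that rate as a truncated chain rule.

The closest work to ours is that of Modenini, Rusek, and Colavolpe [7], who optimized the transmit filter for this detector (see also [8]). They showed that the optimal spectrum is described by $L+1$ parameters, and they reported numerical gains over a flat spectrum. For $L=0$ their problem is the linear transceiver design of Berger and Tufts [9]. Later studies address iterative receivers [10] and evaluate reduced-state detection for faster-than-Nyquist signaling [11]. To our knowledge, no counterpart of the 0.53-bit bound is known for channel shortening.

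In this paper we supply that counterpart. That is, *we determine, within an additive constant, the largest rate that transmit filtering can produce from a given unfiltered rate.* The possible gain turns out to be unbounded, but it obeys a multiplicative law. For a fixed memory, the largest high-rate factor is two. If the memory may grow, it is four, and attaining four within an additive constant requires a memory nearly quadratic in the rate.

These results concern the figure of merit of [7], namely the AIR with Gaussian symbols and a time-invariant filter. They make no claim about finite constellations or time-varying precoders. The channels that attain the bounds have narrow notches and high SNR, and we do not suggest that they are typical.

Section II fixes the model. Section III states the general bound and the matching construction, and Section IV treats a fixed memory. Sections V and VI give applications and examples, and Section VII concludes. The three theorems are proved in the appendices.

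## II. Preliminaries

Rates are in nats per complex symbol unless stated otherwise. We write $\langle f\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)\,d\omega$ and $f_\pm=\max(\pm f,0)$. Polynomials inside brackets are evaluated at $z=e^{j\omega}$.

### A. System Model

Independent, unit-variance, circularly symmetric Gaussian symbols $\boldsymbol u$ pass through a transmit filter $\boldsymbol p$ and a channel $\boldsymbol h$ known at both ends:

$$\boldsymbol y=\boldsymbol h\star\boldsymbol p\star\boldsymbol u+\boldsymbol w .$$

The noise is white and Gaussian with variance $N_0$. In terms of the frequency responses $H$ and $P$, put

$$g=\frac{|H|^2}{N_0},\qquad S=|P|^2,\qquad \mu=\frac1{1+g}.$$

By a *channel* we mean any measurable $g:[-\pi,\pi]\to[0,\infty)$, so the SNR is part of the channel. By the Fejér–Riesz theorem, the finite impulse response (FIR) channels of memory $L_{\rm H}$ are the nonnegative trigonometric polynomials of degree $L_{\rm H}$.

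The AIR of the optimal memory-$L$ detector is $-\ln c_L[S]$. Here $c_L[S]$ is the scalar Schur complement of an $L\times L$ corner block in the $(L+1)\times(L+1)$ Toeplitz matrix of $1/(1+gS)$ [5], [7, Sec. II]. Equivalently, it is the prediction error

$$c_L[S]=\min_{A\in\mathcal A_L}\Big\langle\frac{|A|^2}{1+gS}\Big\rangle,\tag{1}$$

where $\mathcal A_L$ is the set of complex polynomials of degree at most $L$ with $A(0)=1$.

### B. Problem Formulation

Define the unfiltered and optimized rates

$$I_L=-\ln c_L[1],\qquad C_L=\sup_{S\ge0,\ \langle S\rangle=1}\big(-\ln c_L[S]\big).$$

Restricting $S$ to be continuous, as in [7], does not change $C_L$. To see this, approximate $S$ in $L^1$ and apply dominated convergence in (1) with $A$ fixed. Our problem is to find how large $C_L$ can be for a given $I_L$.

We also use

$$\bar I_L=\frac1{L+1}\sum_{k=0}^L I_k .$$

Since $I_k$ is nonnegative and nondecreasing in $k$, we have $0\le\bar I_L\le I_L$.

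## III. General Bound on the Gain of the Transmit Filter

Our main result is a converse whose constants involve neither the channel nor the detector.

**Theorem 1.** *For every channel and every $L\ge0$,*

$$C_L\le 2I_L+2\bar I_L+4.6\le 4I_L+4.6 .\tag{2}$$

Appendix A contains the proof. Its central step is the inequality

$$\min_{A\in\mathcal A_L}\langle|A|\mu\rangle\ \ge\ e^{-I_L-\bar I_L-\gamma},\qquad \gamma=\tfrac98+\ln2+\tfrac1e<2.187.\tag{3}$$

In particular, for any weight $0<\mu\le1$, the $L^1$ prediction error is at least $e^{-\gamma}$ times the square of the mean-square prediction error of the same order.

The factor four is attained by an explicit family. For $L\ge1$, let $a=1/\cosh(L^{-1/2})$, let $U_L$ be the Chebyshev polynomial of the second kind, and define

$$F(e^{j\omega})=a^Le^{jL\omega/2}\,U_L\Big(\frac{\cos(\omega/2)}a\Big),\qquad \lambda=F(1).\tag{4}$$

The polynomial $U_L$ has the parity of $L$ and leading coefficient $2^L$. Hence $F$ is a real monic polynomial in $z$ of degree $L$, with $F(0)=1$. Consider the channel

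$$g=1+\lambda^6\,|F(z)|^6\,|1-z|^4 .\tag{5}$$

This is a positive, even trigonometric polynomial, so it is a real FIR channel of memory $3L+2$.

**Theorem 2.** *For all sufficiently large $L$, the channel (5) satisfies*

$$C_L\ge4I_L-15,$$

*and $I_L/\sqrt L\to1$ as $L\to\infty$. Moreover, for all sufficiently large $R$,*

$$4R-15\ \le\ \sup\{C_L:\ I_L\le R\}\ \le\ 4R+4.6,\tag{6}$$

*where the supremum is over all memories $L$ and all channels. The same holds if only real FIR channels are allowed.*

The proof is in Appendix B.

## IV. Interlude: Detectors of Fixed Memory

In Theorem 2 the memory grows with the rate. For a fixed detector the limit is different, and its additive term can be found exactly.

**Theorem 3.** *For every channel and every $L\ge0$,*

$$e^{C_L}\le e^{I_L}+4^{L-1}e^{2I_L}.\tag{7}$$

*For each fixed $L$ there is a sequence of complex FIR channels along which $I_L\to\infty$ and $C_L-2I_L\to(L-1)\ln4$.*

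The proof is in Appendix C. For the practical choice $L=1$, the bound reads $C_1\le2I_1+\ln(1+e^{-I_1})$.

The channel (5) uses a detector of memory $L\sim I_L^2$. The next result, also proved in Appendix C, shows that this is necessary up to a logarithmic factor.

**Corollary 1.** *Let $L\ge1$ and $\kappa\ge0$. If $C_L\ge4I_L-\kappa$ and $2I_L\ge\kappa+1$, then*

$$(L+1)(1+\ln L)\ \ge\ \frac{(2I_L-\kappa-1)^2}{2\kappa+10}.$$

For comparison, the full-complexity bound quoted from [2] follows by averaging

$$\ln(1+gS)-\ln(1+g)\le(\ln S)_+\le S/e.$$

The largest high-rate factor is thus two for a fixed memory, four for a finite memory that may vary with the channel, and one for a full-complexity detector.

## V. Other Applications of the Bound

### A. MIMO-ISI Channels

For an $N\times N$ multiple-input multiple-output (MIMO) channel, the transceiver of [7] diagonalizes the channel at each frequency. It then runs a memory-$L$ detector on each of the $N$ scalar channels, whose filters share a total power $N$. Let $C_L^{\rm sum}$ be its optimized sum rate. Let $I_L^{\rm sum}$ be the sum rate with the same diagonalization and flat unit-power spectra.

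Appendix A shows that a scalar spectrum of any power satisfies

$$-\ln c_L[S]\le2I_L+2\bar I_L+2\gamma+\ln\big(1+\langle S\rangle/4\big).\tag{8}$$

Summing over the streams and using the concavity of the logarithm gives

$$C_L^{\rm sum}\le4I_L^{\rm sum}+4.6N.$$

On $N$ copies of (5) with $L$ large, we have $C_L^{\rm sum}\ge4I_L^{\rm sum}-15N$. The factor four is therefore exact for this architecture as well.

### B. Shaping Pulses for Bandlimited Channels

With bandwidth $W$ and symbol time $T$ such that $2WT<1$, pulse design is the case in which $g$ vanishes for $|\omega|>2\pi WT$ [7]. The sinc pulse has $S=1/(2WT)\ge1$ on the band, so its rate is at least $I_L$. Hence no pulse of the same bandwidth and energy exceeds four times the sinc rate by more than 4.6 nats per symbol, whatever the in-band response. We do not claim that the factor is sharp for a flat in-band response.

## VI. Examples

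### A. Channels with Simple Spectral Nulls

The factor two already appears on ordinary channels. Fix $L$ and an FIR response $H$ with more than $L$ zeros on the unit circle, all simple. An example is $1-z^2$ with $L=1$. Let $g=\rho|H|^2$ with $\rho\to\infty$.

Taking $A=1$ gives $e^{-I_L}\le\langle\mu\rangle=O(\rho^{-1/2})$. Lemma 3(a) of Appendix B, applied to arcs of half-length $\rho^{-1/2}$ around $L+1$ nulls, gives $e^{I_L}=O(\rho^{1/2})$.

Now let $S$ vanish within distance $1/\rho$ of each null and be proportional to $1/|H|$ elsewhere. With $A=1$, the arcs around the nulls contribute $O(1/\rho)$ to (1), and the rest contributes $O(\rho^{-1}\ln^2\rho)$. Therefore

$$I_L=\tfrac12\ln\rho+O(1),\qquad C_L\ge C_0\ge\ln\rho-2\ln\ln\rho-O(1).$$

Together with (7), this gives $C_L/I_L\to2$.

### B. The Extremal Channel

The following informal account may help in reading Appendix B. The channel (5) has $L$ notches at the zeros of $F$, of total width $O(1/\lambda)$. It has one further notch at $\omega=0$, of width about $\lambda^{-3}$, where $F$ takes the large value $\lambda$.

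A polynomial in $\mathcal A_L$ cannot vanish at all $L+1$ notches, and without a filter the error (1) is of order $1/\lambda$. For instance, $F$ itself pays $\lambda^2\cdot\lambda^{-3}$ at the last notch.

A filter can assign power to the notches in proportion to $|F|$. The error then becomes the square of an integral of $|F|$. The last notch contributes $\lambda\cdot\lambda^{-3}$ to that integral. The others contribute $O(\lambda^{-2})$, because $F$ vanishes at their centers. The error thus falls to order $\lambda^{-4}$.

## VII. Conclusion

We have determined how much time-invariant transmit filtering can improve the Gaussian-input AIR of a channel-shortening detector. Over all scalar channels and memories, a large unfiltered rate $R$ can be raised to $4R+O(1)$ and no further. For a fixed memory $L$, the limit is twice the rate plus $2(L-1)$ bits, up to a term that vanishes at high rate. The best additive constant in (2) and the corresponding limits for finite constellations remain open.

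## Appendix A: Proof of Theorem 1

Put $n=L+1$, $I=I_L$, and $\bar I=\bar I_L$. After collecting classical facts, we proceed in four steps:

- Reduce the theorem to the $L^1$ inequality (3).
- Construct a probability density $\nu$ whose averages control uniform averages.
- Construct a threshold function $V$ with small energy.
- Bound the part of $\ln|A|$ that lies above $V$.

Two ideas are borrowed. Using the strong Szegő theorem as an exponential moment bound is familiar from random matrix theory [12]. Controlling the energy of a truncated log-modulus by its integral goes back to Beurling and Malliavin [13].

### Classical facts

For real Lipschitz functions on the circle, define the energy form

$$\mathcal E(f,v)=\sum_{k\in\mathbb Z}|k|\hat f_k\overline{\hat v_k}=\iint\frac{(f(\omega)-f(\omega'))(v(\omega)-v(\omega'))}{|e^{j\omega}-e^{j\omega'}|^2}\frac{d\omega\,d\omega'}{4\pi^2},$$

and write $\mathcal E(f)=\mathcal E(f,f)$. The second expression is Douglas's formula. Comparing integrands shows that

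$$\mathcal E(v_+)\le\mathcal E(v_+,v).\tag{9}$$

For smooth $v$ we have $\mathcal E(f,v)=\langle f\Lambda v\rangle$, where $\Lambda$ multiplies the $k$th Fourier coefficient by $|k|$.

For $|\zeta|<1$, expanding the logarithm gives

$$\Lambda\ln|z-\zeta|^2=1-\frac{1-|\zeta|^2}{|z-\zeta|^2}\le1 .\tag{10}$$

By Fejér–Riesz factorization, every strictly positive trigonometric polynomial $T$ of degree at most $L$ therefore satisfies

$$\Lambda\ln T\le L.\tag{11}$$

Let $D_m(\cdot)$ denote the $m\times m$ Toeplitz determinant of a weight. It is the product of the prediction errors of orders $0,\dots,m-1$ [14, Thm. 2.1], so $D_n(\mu)=e^{-n\bar I}$. The strong Szegő theorem, with its monotonicity statement [14, Thms. 1.1 and 2.4], says that for real Lipschitz $v$,

$$D_m(e^v)\,e^{-m\langle v\rangle}\ \text{ is nondecreasing in $m$ and tends to }\ e^{\mathcal E(v)/2}.\tag{12}$$

Let $\varphi_0,\varphi_1,\dots$ be the orthonormal polynomials for $\mu\,d\omega/2\pi$. On the circle, put

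$$Q=|\varphi_L|^2,\qquad K=\sum_{k=0}^L|\varphi_k|^2 .$$

The zeros $\zeta_1,\dots,\zeta_L$ of $\varphi_L$ lie in the open unit disc [14, Thm. 3.1], and its leading coefficient is $e^{I/2}$. Thus $Q$ and $K$ are strictly positive trigonometric polynomials of degree at most $L$, with $\langle Q\mu\rangle=1$ and $\langle\ln Q\rangle=I$.

By the Bernstein–Szegő theorem [14, Thm. 3.4], the weight $1/Q$ has prediction error $e^{-I_k}$ at each order $k\le L$, and $e^{-I}$ at all higher orders. Hence $D_m(1/Q)e^{mI}=e^{n(I-\bar I)}$ for all $m\ge n$, and (12) gives

$$\mathcal E(\ln Q)=2n(I-\bar I).\tag{13}$$

Finally, let $\varphi_L^*(z)=z^L\overline{\varphi_L(1/\bar z)}$. The Christoffel–Darboux formula [14, Sec. 9] reads

$$\sum_{k=0}^L|\varphi_k(z)|^2=|\varphi_L^*(z)|^2\,\frac{1-|b(z)|^2}{1-|z|^2},\qquad |z|<1,$$

where $b=z\varphi_L/\varphi_L^*$ is a Blaschke product with zeros $0,\zeta_1,\dots,\zeta_L$. As $|z|\to1$, the fraction tends to $1+\sum_i(1-|\zeta_i|^2)/|z-\zeta_i|^2$. By (10),

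$$K=Q\,(n-\Lambda\ln Q).\tag{14}$$

### Step 1: Reduction to an $L^1$ problem

Since $g\mu=1-\mu$, we have

$$\mu^2(1+gS)=\mu^2+\mu(1-\mu)S\le\mu+S/4.$$

For any polynomials $A$ and $B$, the Cauchy–Schwarz inequality then gives

$$\langle|A||B|\mu\rangle^2\le\Big\langle\frac{|A|^2}{1+gS}\Big\rangle\,\big\langle|B|^2(\mu+S/4)\big\rangle.\tag{15}$$

Take $B=1$, let $A$ attain the minimum in (1), and use $\langle\mu\rangle\le1$. This shows that (3) implies (8). In turn, (8) implies (2), because $2\gamma+\ln(5/4)<4.6$. It remains to prove (3).

### Step 2: The density

Let $\nu=K\mu/n$, so that $\langle\nu\rangle=1$.

**Lemma 1.** *We have*

$$\langle\nu\ln(K/n)\rangle\le\bar I+1.\tag{16}$$

*Moreover, every real Lipschitz $v$ satisfies*

$$\langle v\rangle\le\langle v\nu\rangle+\bar I+\frac{\mathcal E(v)}{2n}.\tag{17}$$

*Proof.* Let $\Delta=\prod_{i<k}(z_k-z_i)$ be the Vandermonde determinant of $n$ points $z_i=e^{j\omega_i}$. Heine's formula [14, Thm. 7.1] states that for a weight $f$,

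$$D_n(f)=\frac1{n!}\int|\Delta|^2\prod_{i=1}^nf(\omega_i)\frac{d\omega_i}{2\pi}.$$

Hence

$$q(\omega_1,\dots,\omega_n)=\frac{|\Delta|^2\prod_i\mu(\omega_i)}{n!\,D_n(\mu)}=\frac{|\det[\varphi_{k-1}(z_i)]|^2\prod_i\mu(\omega_i)}{n!}$$

is a probability density. Expanding the determinant and using orthonormality shows that each one-dimensional marginal of $q$ is $\nu$. Write $\mathbb E$ for expectation under $q$.

Hadamard's inequality gives $|\Delta|^2\le n^n\le e^nn!$. Since relative entropy is nonnegative,

$$0\le\mathbb E\ln\frac{q}{\prod_i\nu(\omega_i)}\le n+n\bar I-n\langle\nu\ln(K/n)\rangle .$$

This is (16).

Next, use in order Jensen's inequality, Heine's formula, the bound $\mu\le1$, and (12):

$$-n\langle v\nu\rangle\le\ln\mathbb E\,e^{-\sum_iv(\omega_i)}=\ln\frac{D_n(\mu e^{-v})}{D_n(\mu)}\le\ln D_n(e^{-v})+n\bar I\le-n\langle v\rangle+\frac{\mathcal E(v)}2+n\bar I .$$

This is (17). ∎

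### Step 3: The threshold

Let $V=\ln\max(Q,K/n)$, which is a Lipschitz function.

**Lemma 2.** *We have $e^{-V}\nu\le\mu$ and*

$$\langle V\nu\rangle\le\bar I+1+\frac1e,\qquad \frac{\mathcal E(V)}{2n}\le I-\bar I+\frac18 .\tag{18}$$

*Proof.* The first claim follows from $e^V\ge K/n$.

Put $\tau=K/(nQ)$ and $\ell=\ln\tau$. Then

$$V=\ln(K/n)+\ell_-=\ln Q+\ell_+ .$$

Since $\nu=\tau Q\mu$ and $\tau\ell_-\le1/e$, we have $\langle\ell_-\nu\rangle\le\langle Q\mu\rangle/e=1/e$. With (16), this bounds $\langle V\nu\rangle$.

By (14), $\Lambda\ln Q=n(1-\tau)$. Applying (11) to $K$ gives

$$\Lambda\ell\le L-n(1-\tau)\le n\tau.$$

By (9), it follows that $\mathcal E(\ell_+)\le\langle\ell_+\Lambda\ell\rangle\le n\langle\ell_+\tau\rangle$. Therefore

$$\mathcal E(V)-\mathcal E(\ln Q)=2n\langle\ell_+(1-\tau)\rangle+\mathcal E(\ell_+)\le n\langle\ell_+(2-\tau)\rangle\le\frac n4 .$$

The last step holds because the integrand is positive only for $1<\tau<2$, where it is at most $(\tau-1)(2-\tau)\le1/4$. Now apply (13). ∎

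### Step 4: Proof of (3)

Let $A\in\mathcal A_L$. Replacing $A(z)$ by $A(rz)$ and letting $r\uparrow1$, we may assume that $A$ has no zeros on the circle. Put

$$\varepsilon=\langle|A|\mu\rangle,\qquad\psi=\ln\frac{e|A|}{2\varepsilon},\qquad f=(\psi-V)_+ .$$

Jensen's formula gives $\langle\ln|A|\rangle\ge0$. Since $\psi\le f+V$,

$$1-\ln2-\ln\varepsilon\le\langle\psi\rangle\le\langle f\rangle+\langle V\rangle.\tag{19}$$

From $x_+\le e^{x-1}$ and $e^{-V}\nu\le\mu$, we obtain

$$\langle f\nu\rangle\le e^{-1}\langle e^\psi\mu\rangle=\tfrac12 .\tag{20}$$

Applying (11) to $|A|^2$ gives $\Lambda\psi\le L/2$. By (9) with $v=\psi-V$, and since $f\ge0$,

$$\mathcal E(f)+\mathcal E(f,V)\le\mathcal E(f,\psi)\le\tfrac L2\langle f\rangle .$$

Consequently $\mathcal E(2f+V)\le\mathcal E(V)+2n\langle f\rangle$. Inequality (17) with $v=2f+V$ now gives

$$2\langle f\rangle+\langle V\rangle\le2\langle f\nu\rangle+\langle V\nu\rangle+\bar I+\frac{\mathcal E(V)}{2n}+\langle f\rangle .$$

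Subtract $\langle f\rangle$ from both sides and insert (18) and (20):

$$\langle f\rangle+\langle V\rangle\le I+\bar I+2+\tfrac1e+\tfrac18 .$$

By (19), $-\ln\varepsilon\le I+\bar I+\gamma$. This proves (3), and with it (8) and Theorem 1. ∎

## Appendix B: Proof of Theorem 2

We begin with one estimate for each of the two rates.

**Lemma 3.**

*(a) Let $z_k=e^{j\omega_k}$, $0\le k\le L$, be distinct, and put $d_k=\prod_{i\ne k}|z_k-z_i|$. Let $E_k$ be the arc $|\omega-\omega_k|\le r_k$, with $r_k>0$. Suppose that $g\le G$ on these arcs, and that for some $0\le\eta<1$ we have $r_i+r_k\le\eta|z_i-z_k|$ whenever $i\neq k$. Then*

$$e^{I_L}\le\pi(1+G)(1-\eta)^{-2L}\sum_{k=0}^L\frac1{r_kd_k^2}.$$

*(b) If $g\ge1$, then $e^{-C_L}\le\langle|A|g^{-1/2}\rangle^2$ for every $A\in\mathcal A_L$.*

*Proof.* (a) For $|\xi|\le1$, put $z_k(\xi)=e^{j(\omega_k+\xi r_k)}$. These points have mutual distances at least $(1-\eta)|z_i-z_k|$. For $A\in\mathcal A_L$, Lagrange interpolation at these points, evaluated at the origin, gives

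$$1=|A(0)|\le(1-\eta)^{-L}\sum_k\frac{|A(z_k(\xi))|}{d_k}.$$

By the Cauchy–Schwarz inequality,

$$(1-\eta)^{2L}\le\Big(\sum_k\frac1{r_kd_k^2}\Big)\sum_kr_k|A(z_k(\xi))|^2 .$$

The average of the last sum over $\xi\in[-1,1]$ is $\frac12\sum_k\int_{E_k}|A|^2d\omega$. The arcs are disjoint, so this is at most $\pi(1+G)\langle|A|^2\mu\rangle$. Minimizing over $A$ proves the claim.

(b) Take $S=|A|g^{-1/2}/\langle|A|g^{-1/2}\rangle$ in (1), and use $1+gS\ge gS$. ∎

We apply the lemma to (5). All asymptotic statements below refer to $L\to\infty$ and are uniform in $k$.

### The zeros of $F$

Put $n=L+1$ and $t=L^{-1/2}$. Since $\cosh t\le e^{t^2/2}$, we have $a^L\ge e^{-1/2}$. Also $a^L\to e^{-1/2}$. From $\lambda=a^L\sinh(nt)/\sinh t$ we obtain

$$\ln\lambda=\sqrt L+\tfrac12\ln L-\tfrac12-\ln2+o(1).\tag{21}$$

In particular, $\lambda$ grows faster than every power of $n$.

The zeros of $F$ are $z_k=e^{j\omega_k}$ for $1\le k\le L$, where

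$$\cos(\omega_k/2)=a\cos\theta_k,\qquad\theta_k=k\pi/n,\qquad0<\omega_k<2\pi .$$

Add the point $z_0=1$, with $\omega_0=0$, and put $Z(z)=(z-1)F(z)$. Then $d_k=|Z'(z_k)|$, and $d_0=\lambda$. For $k\ge1$,

$$s_k:=|1-z_k|=2\sin(\omega_k/2)\ge2\sin\theta_k\ge\frac{4\min(k,n-k)}n.\tag{22}$$

Differentiating (4) and using $|U_L'(\cos\theta_k)|=n/\sin^2\theta_k$ gives

$$d_k=a^{L-1}n\,\frac{\sin^2(\omega_k/2)}{\sin^2\theta_k}\ge e^{-1/2}n.\tag{23}$$

It follows that

$$\sigma:=1+\sum_{k=1}^L\frac{s_k^{-1/3}}{d_k}\le1+2e^{1/2}\int_0^{1/2}(4x)^{-1/3}dx<3.\tag{24}$$

For $1\le k<L$ we have

$$\omega_{k+1}-\omega_k\ge2a(\cos\theta_k-\cos\theta_{k+1})\ge12a/n^2.$$

Together with (22), this shows that the points $z_0,\dots,z_L$ are at mutual distance at least $n^{-2}$.

Let $J_k$ be the arc $|\omega-\omega_k|\le n^{-4}$, and write $x=\omega-\omega_k$ on it. There, each factor $|z-z_i|$ with $i\ne k$ has relative deviation at most $n^{-2}$ from $|z_k-z_i|$. Hence, up to factors $1+o(1)$,

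$$|Z|=d_k|x|\ \text{ on }J_k,\qquad|F|=\lambda\ \text{ on }J_0,\qquad|F|=\frac{d_k|x|}{s_k}\ \text{ on }J_k\ (k\ge1).\tag{25}$$

### The unfiltered rate

Choose

$$r_0=\lambda^{-3},\qquad r_k=\frac{s_k^{1/3}}{\lambda d_k}\quad(k\ge1).$$

With this choice,

$$\sum_{k=0}^L\frac1{r_kd_k^2}=\lambda\sigma.\tag{26}$$

For large $L$, every $r_k$ is at most $1/\lambda$, so $E_k\subset J_k$. In Lemma 3(a) we may take $\eta=2n^2/\lambda$, and then $L\eta\to0$. Since $g=1+\lambda^6|F|^2|Z|^4$, relation (25) gives $g\le2+o(1)$ on every $E_k$. Thus, for large $L$,

$$e^{I_L}\le(3\pi+o(1))\,\lambda\sigma\le29\lambda.\tag{27}$$

### The optimized rate

We use Lemma 3(b) with $A=F$. Observe that

$$|F|g^{-1/2}\le\min\big(|F|,\ \lambda^{-3}|Z|^{-2}\big).$$

We split the average of this function into three parts. In the first two, we omit factors $1+o(1)$.

*On the arcs $E_k$,* we use the bound $|F|$. By (25), the contribution is at most

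$$\frac{\lambda r_0}\pi+\sum_{k=1}^L\frac{d_kr_k^2}{2\pi s_k}\le\frac\sigma{\pi\lambda^2}.$$

*On the sets $J_k\setminus E_k$,* we use the second bound. By (25) and (26), the contribution is at most

$$\frac{\lambda^{-3}}\pi\sum_{k=0}^L\int_{r_k}^\infty\frac{dx}{d_k^2x^2}=\frac\sigma{\pi\lambda^2}.$$

*Outside all the $J_k$,* partial fractions, (23), and $d_0=\lambda$ give

$$\frac1{|Z|}\le\sum_{k=0}^L\frac1{d_k|z-z_k|}=O(n^4).$$

The contribution is therefore $O(n^8\lambda^{-3})=o(\lambda^{-2})$.

Since $2\sigma/\pi<6/\pi<2$, the total is at most $2\lambda^{-2}$ for large $L$. Hence

$$C_L\ge4\ln\lambda-\ln4.\tag{28}$$

### Completion of the proof

We have $4\ln29+\ln4<14.9$. So (27) and (28) give

$$C_L\ge4\ln(29\lambda)-14.9\ge4I_L-15.$$

Theorem 1 and (28) give $I_L\ge\ln\lambda-O(1)$. With (27) and (21), this shows that $I_L/\sqrt L\to1$.

Given a large $R$, take the largest $L$ for which $\ln(29\lambda)\le R$. By (21), consecutive values of $\ln\lambda$ differ by $o(1)$, so $\ln(29\lambda)=R-o(1)$. Then $I_L\le R$ and $C_L\ge4R-15$. The upper bound in (6) is Theorem 1. ∎

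## Appendix C: Proofs of Theorem 3 and Corollary 1

### The inequality (7)

Let $B\in\mathcal A_L$ attain the minimum in (1) for $S=1$. The normal equations give $\langle A\bar B\mu\rangle=e^{-I_L}$ for every $A\in\mathcal A_L$. For $\langle S\rangle=1$, inequality (15) therefore yields

$$e^{-2I_L}\le c_L[S]\big(e^{-I_L}+\tfrac14\|B\|_\infty^2\big),$$

where the norm is taken on the unit circle. Hence

$$e^{C_L}\le e^{I_L}+\tfrac14\|B\|_\infty^2\,e^{2I_L}.\tag{29}$$

Let $\alpha_1,\dots,\alpha_L$ be the reflection coefficients of $\mu$, which satisfy $|\alpha_k|<1$. The Levinson–Szegő recursion [14, Thm. 2.3] gives

$$\|B\|_\infty\le\prod_{k=1}^L(1+|\alpha_k|),\qquad I_k-I_{k-1}=-\ln(1-|\alpha_k|^2).\tag{30}$$

In particular $\|B\|_\infty\le2^L$, and (7) follows.

### Sharpness

Fix distinct points $z_0,\dots,z_L$ on the circle. Take arcs around them with half-lengths $r_0=\delta^3$ and $r_k=\delta^2$ for $k\ge1$. Set $g=1$ on the arcs and $g=\delta^{-8}$ elsewhere.

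Let $A=\prod_{k=1}^L(1-\bar z_kz)$, so that $|A(z_0)|=d_0$. As $\delta\to0$,

$$\langle|A|g^{-1/2}\rangle=d_0\delta^3/\pi+O(\delta^4).$$

Lemma 3 gives

$$e^{I_L}\le\frac{2\pi+o(1)}{d_0^2\delta^3},\qquad e^{C_L}\ge\frac{\pi^2-o(1)}{d_0^2\delta^6}.\tag{31}$$

These bounds also hold for suitable FIR channels. Indeed, the Fejér means of $g$ are trigonometric polynomials, are at least one, and converge to $g$ almost everywhere. By dominated convergence, both $\langle|A|g^{-1/2}\rangle$ and the Fourier coefficients of $\mu$ converge. Hence so does $I_L$, which is a continuous function of a positive definite Toeplitz matrix of fixed size. For each $\delta$, we may therefore replace $g$ by a Fejér mean of sufficiently high order and keep (31).

By (31), $C_L\to\infty$ and $e^{C_L-2I_L}\ge d_0^2/4-o(1)$. Letting $z_1,\dots,z_L$ approach $-z_0$ makes $d_0$ approach $2^L$. A diagonal sequence thus has $C_L\to\infty$ and $\liminf e^{C_L-2I_L}\ge4^{L-1}$. Inequality (7) then forces $I_L\to\infty$ and $e^{C_L-2I_L}\to4^{L-1}$. ∎

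### Proof of Corollary 1

Put $\beta=I_L-\bar I_L$. The hypothesis and the first inequality in (2) give $4\beta\le2\kappa+10$. By (30),

$$(L+1)\beta=\sum_{k=1}^Lk\,(I_k-I_{k-1})\ge\sum_{k=1}^Lk|\alpha_k|^2 .$$

The Cauchy–Schwarz inequality then gives

$$\ln\|B\|_\infty\le\sum_{k=1}^L|\alpha_k|\le\sqrt{\beta(L+1)(1+\ln L)} .$$

Since $\|B\|_\infty\ge1$ and $I_L\ge0$, inequality (29) implies $C_L\le2I_L+2\ln\|B\|_\infty+1$. Therefore

$$0\le2I_L-\kappa-1\le\sqrt{(2\kappa+10)(L+1)(1+\ln L)},$$

and squaring proves the claim. ∎

## References

[1] W. Hirt and J. L. Massey, "Capacity of the discrete-time Gaussian channel with intersymbol interference," *IEEE Trans. Inf. Theory*, vol. 34, 1988.

[2] R. Zamir and U. Erez, "A Gaussian input is not too bad," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[3] G. D. Forney, Jr., "Maximum-likelihood sequence estimation of digital sequences in the presence of intersymbol interference," *IEEE Trans. Inf. Theory*, vol. 18, 1972.

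[4] D. D. Falconer and F. R. Magee, "Adaptive channel memory truncation for maximum likelihood sequence estimation," *Bell Syst. Tech. J.*, vol. 52, 1973.

[5] F. Rusek and A. Prlja, "Optimal channel shortening for MIMO and ISI channels," *IEEE Trans. Wireless Commun.*, vol. 11, 2012.

[6] F. Rusek and O. Edfors, "An information theoretic characterization of channel shortening receivers," arXiv:1402.7258, 2014.

[7] A. Modenini, F. Rusek, and G. Colavolpe, "Optimal transmit filters for ISI channels under channel shortening detection," arXiv:1310.6265, 2013.

[8] A. Modenini, "Advanced transceivers for spectrally-efficient communications," arXiv:1406.5685, 2014.

[9] T. Berger and D. W. Tufts, "Optimum pulse amplitude modulation, Part I: Transmitter-receiver design and bounds from information theory," *IEEE Trans. Inf. Theory*, vol. 13, 1967.

[10] S. Hu and F. Rusek, "On the design of channel shortening demodulators for iterative receivers in MIMO and ISI channels," arXiv:1506.07331, 2015.

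[11] Z. Zhang, G. M. Guvensen, M. Yuksel, and H. Yanikomeroglu, "Achievable information rate for FTN under a reduced complexity BCJR receiver," arXiv:2611.20243, 2026.

[12] K. Johansson, "On random matrices from the compact classical groups," *Ann. of Math.*, vol. 145, 1997.

[13] A. Beurling and P. Malliavin, "On Fourier transforms of measures with compact support," *Acta Math.*, vol. 107, 1962.

[14] B. Simon, "The sharp form of the strong Szegő theorem," arXiv:math/0402110, 2004.
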